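# Sharp Query Lower Bounds for the Discrepancy Principle in Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much optimization adversarial estimation in conditional moment models requires. Tan and Syrgkanis (2026) tune the Tikhonov Regularized Adversarial Estimator by a discrepancy principle. From $O(\log n)$ exactly solved min–max problems they obtain squared weak error $\delta_n^2$, where $\delta_n$ is a critical radius, and they leave the role of optimization error open. We prove that this guarantee is exponentially expensive for general function classes. Suppose that a solver reaches the critic class through $K$ exact maximizations and returns a member of the hypothesis class. Unless $K$ is exponential in $n\delta_n^2$, its worst-case squared weak error is at least of order $\delta_n^{2b/(1+b)}$, where $b=\min\{\beta,1\}$ and $\beta$ is the source parameter. The discrepancy rule then rejects every candidate. More generally, we bound the strong and weak errors from below for every $\beta>0$, every subexponential budget, and every number of hypotheses that the output may combine. An adaptive ensemble of least-squares fits matches these bounds up to logarithmic factors.

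## 1 Introduction

Nonparametric instrumental variable (IV) regression is the basic ill-posed problem of causal inference. The target is the minimum-norm solution $h_0$ of

$$
\mathcal Th=\mathbb E[Y\mid Z],\qquad \mathcal Th:=\mathbb E[h(X)\mid Z]. \tag{1}
$$

Adversarial methods estimate $h_0$ by playing a hypothesis class $\mathcal H$ against a critic class $\mathcal F$ (Dikkala et al., 2020; Bennett et al., 2023). Their appeal is that both classes may be arbitrary, and in particular nonconvex.

Tan and Syrgkanis (2026) make the Tikhonov Regularized Adversarial Estimator (TRAE) adaptive to the source parameter $\beta$. They lower the penalty until the adversarial loss falls to the noise level $\delta_n^2$. Write

$$
b=\min\{\beta,1\},\qquad p=1+b,\qquad \alpha=b/p .
$$

Their estimator has squared strong error $\|\hat h-h_0\|^2=O(\delta_n^{2\alpha})$ and squared weak error $\|\mathcal T(\hat h-h_0)\|^2=O(\delta_n^2)$. Every candidate in their analysis is a global solution of a min–max problem, and they list optimization error for neural network classes as an open question. We answer its black-box form. We grant the solver perfect global maximization over the critic class and count how often it must use it.

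The table summarizes the answer for a budget of $K\le e^{c_0n\delta_n^2}$ maximizations, where $c_0$ is an absolute constant. Each entry is a lower bound, and each is attained when $\delta_n^2$ is replaced by $\delta_n^2\log^3(en)$.

| Output | Squared strong error | Squared weak error |
|---|---|---|
| A member of $\mathcal H$ | $K^{-b}+\delta_n^{2\alpha}$ | $K^{-b}+\delta_n^{2\alpha}$ |
| A combination of $S$ members | $K^{-b}+\delta_n^{2\alpha}$ | $(K^{-b}+\delta_n^{2\alpha})/S+K^{-p}+\delta_n^2$ |
| Any function | $K^{-b}+\delta_n^{2\alpha}$ | $K^{-p}+\delta_n^2$ |

The paper makes three contributions.

- We show that finding a hypothesis that passes the discrepancy test can take $e^{\Omega(n\delta_n^2)}$ critic maximizations. This holds for every source parameter and needs no complexity-theoretic assumption.
- We show that leaving the hypothesis class still has a polynomial cost. Either TRAE rate requires of order $\delta_n^{-2/p}$ maximizations. With a subexponential budget, the weak rate also requires an ensemble of that many hypotheses. Smoothness beyond $\beta=1$ reduces neither number.
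- We show that these exponents are sharp, using an estimator that does not know $\beta$.

Section 2 describes the model and the queries. Section 3 states the lower bound, applies it to the discrepancy rule, and gives the matching estimator. Section 4 concludes, and the appendices contain the proofs.

### 1.1 Related Work

**Adversarial IV estimation.** Dikkala et al. (2020) prove critical-radius bounds in the weak metric, and Bennett et al. (2023) add strong-metric bounds under a source condition. Guarantees for computing such estimators use extra structure. Dikkala et al. (2020, Theorem 4) solve the empirical game to accuracy $O(\log K/K)$ with $K$ oracle calls when the critic class is convex. Liao et al. (2020) analyze gradient methods for overparameterized networks. Li et al. (2024) avoid the game by assuming a correctly specified conditional density class. Statistical lower bounds, such as those of Chen and Reiss (2011), place no restriction on computation. We know of no earlier query lower bound for this model.

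**Hardness of min–max problems.** Hazan and Koren (2016) show that $N\times N$ zero-sum games need roughly $\sqrt N$ operations even with best-response oracles. Bernasconi et al. (2026) prove exponential query bounds for smooth nonconvex–nonconcave problems. Those results are free to choose the payoff. Here the payoff must come from an IV model that satisfies realizability, closeness and a source condition, and Theorem 3.4 shows that these restrictions make the problem tractable for ensembles. Hardness for estimators confined to a class is known in sparse regression (Zhang, Wainwright and Jordan, 2014) and robust optimization (Chen et al., 2017), under complexity assumptions. Our factor $1/S$ has the same geometric origin as the sparsity bound in Jaggi (2013). Hiding structure in cells that a sample visits only once is a device familiar from Robins and Ritov (1997).

**Iterative regularization.** The matching estimator is a dual gradient method with discrepancy stopping; Jin (2022) analyzes such methods for convex problems with a known operator. We borrow the allocation of fresh batches along a binary tree from private optimization (Asi et al., 2021), and comparison with an earlier iterate from Shamir and Zhang (2013). The final subsampling is Maurey's argument (Pisier, 1981).

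## 2 Preliminaries

**Problem formulation.** An instance consists of a law of $W=(X,Y,Z)$, a class $\mathcal H$ of functions of $X$, and a class $\mathcal F$ of functions of $Z$. We observe independent preliminary, fitting and calibration samples, each of size $n$. For a class $\mathcal V$ and independent uniform signs $\epsilon_i$, let

$$
\mathfrak R_n(t;\mathcal V)=\mathbb E\sup_{v\in\mathcal V,\ \|v\|\le t}\Big|\frac1n\sum_{i=1}^n\epsilon_iv(W_i)\Big| .
$$

We say that $\delta$ bounds the critical radius of $\mathcal G$ if $\mathfrak R_n(\delta;\operatorname{star}(\mathcal G-\mathcal G))\le\delta^2$, where $\operatorname{star}(\mathcal V)=\{\gamma v:\gamma\in[0,1],v\in\mathcal V\}$.

**Assumption 2.1 (Source condition).** Equation (1) has a solution, and $h_0=(\mathcal T^*\mathcal T)^{\beta/2}w_0$ with $\beta>0$ and $\|w_0\|\le1$.

**Assumption 2.2 (Realizability and closeness).** We have $h_0\in\mathcal H$, and $f_h:=\mathcal T(h_0-h)\in\mathcal F$ for every $h\in\mathcal H$.

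**Assumption 2.3 (Boundedness and critical radius).** The outcome and all members of $\mathcal H$ and $\mathcal F$ are bounded by one in absolute value. A known $\delta_n\le1$ bounds the critical radii of $\mathcal H$, $\mathcal F$, $\mathcal H\cdot\mathcal F$, $Y\cdot\mathcal F$ and $\mathcal H-\mathcal H$.

These are the conditions of Tan and Syrgkanis (2026, Theorem 3.15) for the IV model, with unit constants. They state the last condition for the star hulls of the five classes, and our hard instances satisfy that version too.

**The discrepancy rule.** TRAE minimizes $L_n(h)+\lambda\mathbb E_n[h(X)^2]$ over $\mathcal H$, where

$$
L_n(h)=\sup_{f\in\mathcal F}\mathbb E_n\big[2\{Y-h(X)\}f(Z)-f(Z)^2\big].
$$

The rule descends a geometric grid of penalties and accepts the first candidate whose loss is at most a constant multiple of $\delta_n^2$. Evaluating $L_n(h)$ once amounts to regressing $Y-h(X)$ on $Z$ over $\mathcal F$. Our lower bound permits much more powerful operations.

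**Definition 2.4 (Critic queries).** A *critic query* submits an arbitrary real-valued score $\Psi$, defined on functions of $z$. It receives a maximizer of $\Psi$ over $\mathcal F$ as an entire function, with ties broken by a fixed order on $\mathcal F$. A *$(K,S)$-algorithm* makes at most $K$ such queries and outputs a linear combination of at most $S$ members of $\mathcal H$. When $S=\infty$, it may output any function.

The algorithm may randomize and use unlimited computation, and its scores may depend on all the data and all earlier answers. It knows $\mathcal H$, $\beta$, $\delta_n$ and the marginal laws of $X$ and $Z$. The only restriction is that it reaches $\mathcal F$ through queries.

**Notation.** Norms and inner products without subscripts are in population $L_2$. The average $\mathbb E_n$ and the norm $\|\cdot\|_n$ refer to the preliminary sample. We write $[M]=\{1,\dots,M\}$ and $\ell_n=\log(en)$. Constants $c,C$ are positive and absolute, may change between lines, and show any further dependence by a subscript. We assume that suprema are measurable and that empirical optima are attained measurably. All classes in the lower bound are finite.

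## 3 Query Complexity of the Discrepancy Principle

We first state a lower bound for all algorithms, then apply it to TRAE, and finally show that it is sharp.

### 3.1 Lower Bound for Conditional Moment Problems

Define

$$
\lambda_K=\max\{K^{-1},\ \delta_n^{2/p}\}.
$$

The second term is the penalty that TRAE would use if $\beta$ were known. The theorem shows that a query budget acts as a floor on this penalty.

**Theorem 3.1 (Query lower bound).** *There are an absolute constant $c_0>0$ and, for each $\beta>0$, a constant $c_\beta>0$ with the following property. Let $\delta_n\le1$, $K\ge1$, $1\le S\le\infty$, and*

$$
\max\{\ell_n,\log K\}\le c_0n\delta_n^2 .
$$

*For every $(K,S)$-algorithm there is an instance satisfying Assumptions 2.1–2.3 on which, with probability at least $2/3$,*

$$
\|\hat h-h_0\|^2\ge c_\beta\lambda_K^{b}
\qquad\text{and}\qquad
\|\mathcal T(\hat h-h_0)\|^2\ge c_\beta\lambda_K^{b}\Big(\lambda_K+\frac1S\Big). \tag{2}
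$$

In the hard instances, each false hypothesis is refuted by its own instrument. That instrument is encoded in $Z$ by a separate key, and a critic query reveals at most one key. The true hypothesis is the one with no refutation, so finding it is a search for a missing element. The work lies in making the source condition hold without letting the data reveal which element is missing. We use two constructions for small budgets, according to whether $\beta\le1$, and a third for large budgets.

A polylogarithmic budget therefore gives at best logarithmic rates, however large $\beta$ is. Either TRAE rate requires $K\gtrsim\delta_n^{-2/p}$. For budgets covered by the theorem, the weak rate also requires $S\gtrsim\delta_n^{-2/p}$. When $\delta_n$ decays polynomially, stacking the $O(\log n)$ candidates on the grid is thus not enough.

### 3.2 Application to the Tikhonov Regularized Adversarial Estimator

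Any solver for TRAE returns members of $\mathcal H$, so the case $S=1$ applies.

**Corollary 3.2 (Rejection of the whole grid).** *Fix $\beta>0$, and let $\delta_n\to0$ with $\ell_n\le c_0n\delta_n^2$. Suppose that a solver produces a candidate $\tilde h_\lambda\in\mathcal H$ and evaluates $L_n(\tilde h_\lambda)$ for each $\lambda$ in a finite grid, using at most $e^{c_0n\delta_n^2}$ critic queries in total. For all large $n$, there is an instance satisfying Assumptions 2.1–2.3 on which, with probability at least $1/2$:*

1. *$h_0$ is the unique minimizer of $L_n$ over $\mathcal H$, and $L_n(h_0)\le C\delta_n^2$;*
2. *$L_n(\tilde h_\lambda)\ge c'_\beta\delta_n^{2\alpha}$ at every grid point.*

Since $2\alpha\le1$, any threshold of order $\delta_n^2$ rejects every candidate. At each $\lambda\le c'_\beta\delta_n^{2\alpha}/4$, the solver misses the minimum of the penalized objective by at least $c'_\beta\delta_n^{2\alpha}/2$. Part 1 shows that the failure is purely computational: exact minimization of $L_n$ would recover $h_0$ without error.

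For example, take $\delta_n=n^{-1/3}$ and $\beta\ge1$. Exact TRAE has squared weak error $O(n^{-2/3})$. A solver with $\exp(c_0n^{1/3})$ queries cannot guarantee better than order $n^{-1/3}$.

### 3.3 A Matching Adaptive Estimator

We apply the discrepancy test to an average of fits, with the number of fits playing the role of $1/\lambda$. Put $\bar\delta_n^2=\delta_n^2\ell_n^3$ and suppose that $\bar\delta_n\le1$. Let $J_{\max}$ be the largest power of two not exceeding $\min\{(K+1)/2,\bar\delta_n^{-2}\}$.

A dyadic interval is a set of integers $[a,a+2^l)$ with $2^l$ dividing $a$. Let $\mathcal D(k)$ be the partition of $[0,k)$ into dyadic intervals of decreasing lengths given by the binary expansion of $k$.

**Algorithm 1 (Averaged fits with discrepancy stopping).** For $J=1,2,4,\dots,J_{\max}$, do the following.

1. Set $d=1+\log_2J$, $m=\lfloor n/(dJ)\rfloor$ and $q_0=0$. Assign to the dyadic intervals $I\subseteq[0,J)$ disjoint batches $\mathcal B_I$ of $m|I|$ fitting observations.
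2. For $k=0,\dots,J-1$, set $c_{ki}=(q_{a'}-q_a)(Z_i)/(m|I|)$ for $I=[a,a')\in\mathcal D(k)$ and $i\in\mathcal B_I$. Summing over these $i$ only, compute

$$
\begin{aligned}
\hat h^{(k)}&\in\arg\min_{h\in\mathcal H}\ \mathbb E_n[h(X)^2]+n^{-2}\sum_i\{h(X_i)-n^2c_{ki}\}^2,\\
\hat f^{(k)}&\in\arg\min_{f\in\mathcal F}\ \mathbb E_n\big[\{Y-\hat h^{(k)}(X)-f(Z)\}^2\big],\\
q_{k+1}&=q_k+\tfrac18\hat f^{(k)} .
\end{aligned}
$$

3. Let $\bar h_J$ and $\bar f_J$ be the averages of these fits, and let $D_J$ be the calibration average of $\bar f_J(Z)^2$. Stop and return $\bar h_J$ if $D_J\le\kappa\bar\delta_n^2$ or $J=J_{\max}$.

Here $\kappa$ is a large absolute constant. Each step uses one weighted least-squares fit over $\mathcal H$ and one critic query. The batches are needed because $q_k$ is a sum of many critics, which the critical radius of $\mathcal F$ does not control.

**Proposition 3.3.** *Suppose that Assumptions 2.1–2.3 hold, $\bar\delta_n\le1$, and $n\delta_n^2\ge\log(en/\xi)$ for some $\xi\in(0,1)$. Let $v_J=J^{-1}\sum_{k<J}\|\hat h^{(k)}-h_0\|^2$. With probability at least $1-\xi$, every $J\in\{1,2,4,\dots,J_{\max}\}$ satisfies*

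$$
\|\mathcal T(\bar h_J-h_0)\|^2+\frac{v_J}{J}\le C\Big\{\frac{|\langle h_0,\bar h_J-h_0\rangle|}{J}+\bar\delta_n^2\Big\} \tag{3}
$$

*and*

$$
c(D_J+\bar\delta_n^2)\le\|\mathcal T(\bar h_J-h_0)\|^2+\bar\delta_n^2\le C(D_J+\bar\delta_n^2). \tag{4}
$$

**Theorem 3.4 (Sharpness).** *Let $\bar\lambda_K=\max\{K^{-1},\bar\delta_n^{2/p}\}$. On the event of Proposition 3.3, Algorithm 1 makes at most $\min\{K,4\bar\delta_n^{-2/p}\}$ fits of each kind, and its output $\bar h$ satisfies*

$$
\|\bar h-h_0\|^2\le C\bar\lambda_K^b,\qquad\|\mathcal T(\bar h-h_0)\|^2\le C\bar\lambda_K^p .
$$

*Let $\bar h^S$ average $S$ independent uniform draws from the hypotheses in the final run. In expectation over these draws,*

$$
\mathbb E\|\bar h^S-h_0\|^2\le C\bar\lambda_K^b,\qquad
\mathbb E\|\mathcal T(\bar h^S-h_0)\|^2\le C\bar\lambda_K^b\Big(\bar\lambda_K+\frac1S\Big).
$$

By Markov's inequality, these bounds match (2) at fixed confidence. They match up to constants when $K\le\bar\delta_n^{-2/p}$, and up to logarithms for all other budgets in Theorem 3.1. In particular, polynomially many fits give a single hypothesis with the TRAE strong rate, up to logarithms. The exponential cost belongs to the weak error, which is the quantity that the discrepancy rule tests.

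## 4 Conclusion

For general classes, the $O(\log n)$ min–max fits of adaptive TRAE can conceal exponentially many critic maximizations. Averaging reduces the cost to about $\delta_n^{-2/p}$, and no method can reduce it further by a polynomial factor.

These are worst-case statements about solvers that treat the critic class as a black box. They do not assert hardness for a particular network architecture, or for kernel classes with closed-form solutions. They also do not cover the stronger models in which the conditional density or the population Tikhonov iterates are realizable. The logarithmic gap and the query complexity of root-$n$ inference on a functional remain open.

## References

Asi, H., Feldman, V., Koren, T. and Talwar, K. (2021). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. arXiv:2103.01516.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

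Bernasconi, M., Castiglioni, M., Celli, A. and Hollender, A. (2026). Min-max optimization requires exponentially many queries. arXiv:2605.13806.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334, 495–500.

Chen, R., Lucier, B., Singer, Y. and Syrgkanis, V. (2017). Robust optimization for non-convex objectives. *NeurIPS*.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27, 497–521.

Dikkala, N., Lewis, G., Mackey, L. and Syrgkanis, V. (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.

Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.

Jin, Q. (2022). Convergence rates of a dual gradient method for constrained linear ill-posed problems. *Numerische Mathematik* 151, 841–871.

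Li, Z., Lan, H., Syrgkanis, V., Wang, M. and Uehara, M. (2024). Regularized DeepIV with model selection. arXiv:2403.04236.

Liao, L., Chen, Y.-L., Yang, Z., Dai, B., Kolar, M. and Wang, Z. (2020). Provably efficient neural estimation of structural equation models: An adversarial approach. *NeurIPS*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine* 16, 285–319.

Shamir, O. and Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

Tan, J. and Syrgkanis, V. (2026). Adaptive estimation and inference in conditional moment models via the discrepancy principle. arXiv:2603.01337.

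Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

## Appendix A. Proofs of Sections 3.1 and 3.2

We first build models with a public instrument $V$ and latent instruments $U\in\{\pm1\}^M$. We then encode $U$ in the observed instrument. The vector $U_{-j}$ omits coordinate $j$.

### A.1 Three Constructions

Consider laws $P_0,\dots,P_M$ of $(X,Y,V,U)$ on a finite set. They share the law of $X$ and the law of $(V,U)$, with $U$ uniform and independent of $V$. Let $\mathcal T_j$ be conditional expectation given $(V,U)$ under $P_j$. Let $g_1,\dots,g_M$ be mean-zero functions of $X$. Let $\Phi_1,\dots,\Phi_M$ be disjoint sets, where $\Phi_i$ consists of at most $M$ nonzero functions of $(V,U_i)$. Suppose that $Y$ and all these functions are bounded by two in absolute value.

**Definition A.1.** These objects form a *hard family with parameters $(M,\lambda,\chi)$* if the following hold for every $j\in[M]$.

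- **(a)** We have $\mathcal T_jg_j=\mathbb E_j[Y\mid V,U]$ and $g_j=(\mathcal T_j^*\mathcal T_j)^{\beta/2}w_j$ with $\|w_j\|\le2\cdot8^\beta$. Moreover, $\mathcal T_j(g_j-g_i)\in\Phi_i$ for $i\ne j$.
- **(b)** For all real $a_i$, $\ \|\mathcal T_j\sum_{i\ne j}a_i(g_i-g_j)\|^2\ge\frac1{32}\lambda^b\sum_{i\ne j}a_i^2$.
- **(c)** For $k\in[M]\setminus\{j\}$ and every $g$, $\ \|\mathcal T_j(g-g_j)\|^2+\|\mathcal T_k(g-g_k)\|^2\ge\frac1{32}\lambda^p$.
- **(d)** The likelihood ratio of $(X,Y,V,U_{-j})$ under $P_j$ relative to $P_0$ exists and has second moment at most $1+\chi$ under $P_0$.

**Lemma A.2 (Small budgets).** *For every $\beta>0$ and even $M\ge2$, there is a hard family with $\lambda=1/M$ and $\chi=0$.*

*Proof.* In both cases below, $P_j$ is obtained by sampling from $P_0$ and then replacing $U_j$ by an independent uniform sign. Thus (d) holds with $\chi=0$, and $\mathcal T_j$ is conditional expectation given $(V,U_{-j})$ under $P_0$.

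*Case $\beta\le1$.* Let $V$ be constant. Draw a uniform perfect matching of $[M]$, independent of $U$, and let $\pi(i)$ be the partner of $i$. With $\mu=1/\{2(M-1)\}$ and $s=\mu^{\beta/2}$, set

$$
X_i=\frac{U_i-U_{\pi(i)}}2,\qquad Y=-s\mu\sum_kU_k,\qquad g_i=sX_i .
$$

Note that $\mu M\in[1/2,1]$, $s^2\ge\lambda^b/2$ and $\sum_iX_i=0$. Given $X$ and $\pi$, the sign $U_i$ equals $X_i$ if $X_i\neq0$ and is uniform otherwise. This fact and averaging over the matching give

$$
\mathbb E_0[U_i\mid X]=X_i,\qquad
\mathbb E_0[X_i\mid U]=\mu\Big(MU_i-\sum_kU_k\Big),\qquad
\mathbb E_0[Y-g_i\mid U]=-s\mu MU_i .
$$

Hence $g_j$ solves the equation under $P_j$, and we take $\Phi_i=\{-s\mu MU_i\}$. Also $\mathcal T_jX_j=-\mu\sum_{k\ne j}U_k$, so $\mathcal T_j^*\mathcal T_jX_j=\mu X_j$. This gives (a) with $w_j=X_j$. Orthonormality of the $U_i$ gives (b).

For (c), put $z_i=\mathbb E_0[\{Y-g(X)\}U_i]$. This equals $\langle\mathcal T_j(g_j-g),U_i\rangle$ whenever $i\ne j$, and $\sum_iz_i=-s\mu M$. Every index differs from $j$ or from $k$. By Bessel's inequality, the left side of (c) is therefore at least $\sum_iz_i^2\ge s^2/(4M)\ge\lambda^p/8$.

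*Case $\beta>1$.* Draw $\Theta$ uniformly from $[M]$ and toss a fair coin, independently of each other and of $U$.

- On heads, set $V=\Theta$, $\epsilon=U_\Theta$ and $Y=\epsilon$.
- On tails, draw an independent uniform sign $\epsilon$, let $V\in\{+,-\}$ record it, and set $Y=\bar a\epsilon$.

Let $X=(\Theta,\epsilon)$, which is independent of the coin, and let

$$
g_i=\epsilon\big(1-(1-t)\mathbf 1\{\Theta=i\}\big),\qquad \bar a=1-\frac{1-t}M .
$$

By the intermediate value theorem, we can choose $t\in[0,1/2]$ with $t=\bar a/(1+\bar a)$.

Put $e_i=U_i\mathbf 1\{V=i\}$ for $i\in[M]$, and $e_0=\epsilon\mathbf 1\{\text{tails}\}$. These are orthogonal functions of $(V,U)$, with $\|e_i\|^2=1/(2M)$ and $\|e_0\|^2=1/2$. They satisfy

$$
\mathbb E_0[Y-g_i\mid V,U]=(1-t)e_i,\qquad
\mathbb E_0[e_i\mid X]=\tfrac\epsilon2\mathbf 1\{\Theta=i\},\qquad
\mathbb E_0[e_0\mid X]=\tfrac\epsilon2 .
$$

Thus $g_j$ solves the equation under $P_j$, we may take $\Phi_i=\{(1-t)e_i\}$, and (b) holds. Since $\mathcal T_jg_j=\bar ae_0+\sum_{i\in[M]\setminus\{j\}}e_i$, the choice of $t$ gives

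$$
\mathcal T_j^*\mathcal T_jg_j=\frac\epsilon2\big(\bar a+\mathbf 1\{\Theta\ne j\}\big)=\frac{1+\bar a}2\,g_j .
$$

The eigenvalue is at least $1/2$, which proves (a).

For (c), put $z_i=\mathbb E_0[\{Y-g(X)\}e_i]$ for $0\le i\le M$. Because $\mathbb E_0[\sum_{i\ge1}e_i-e_0\mid X]=0$, we have $\sum_{i\ge1}z_i-z_0=(1-\bar a)/2\ge1/(4M)$. Bessel's inequality bounds the left side of (c) from below by

$$
2z_0^2+2M\sum_{i\ge1}z_i^2\ge\Big(\sum_{i\ge1}z_i-z_0\Big)^2\ge\frac{\lambda^2}{16}.\qquad\square
$$

**Lemma A.3 (Large budgets).** *For every $\beta>0$, $M\ge2$ and $\lambda\in(0,1]$, there is a hard family with $\chi=\lambda^p/16$.*

*Proof.* Set $\sigma=\sqrt\lambda$, $s=\sigma^b$ and $\tau=\mathbf 1\{\beta>1\}$. Let $X=(X_0,\dots,X_M,B_1,\dots,B_M)$ and $V=(V_1,\dots,V_M)$ be vectors of signs, and let $\epsilon$ be one more sign. Put

$$
Y=\tau X_0+\epsilon,\qquad g_i=\tau X_0+sX_i .
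$$

Define the nonnegative factors

$$
\begin{aligned}
d_i&=1+\tfrac14V_i(\tau B_i+\sigma X_i)+\tfrac12U_iX_i,\\
d_i'&=1+\tfrac14V_i(\tau B_i+\sigma X_i)+\tfrac\tau4U_i(X_0-B_i).
\end{aligned}
$$

Relative to the uniform law on all the signs, $P_0$ has density $\prod_id_i$, and $P_j$ has density

$$
\big(1+\tfrac14s\sigma V_j\epsilon\big)\,d_j'\prod_{i\ne j}d_i .
$$

Averaging over $\epsilon$, and then over either $X$ or $(V,U)$, gives one. These are therefore probability laws under which both $X$ and $(V,U)$ are uniform.

The factors $d_j$ and $d_j'$ agree after averaging over $U_j$. The likelihood ratio in (d) is thus $1+s\sigma V_j\epsilon/4$, with second moment $1+\lambda^p/16$.

Reading off coefficients, for $i\in[M]\setminus\{j\}$ we get

$$
\mathcal T_jX_i=\tfrac\sigma4V_i+\tfrac12U_i,\qquad
\mathcal T_jX_j=\tfrac\sigma4V_j,\qquad
\mathbb E_j[\epsilon\mid V,U]=\tfrac{s\sigma}4V_j .
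$$

So $g_j$ solves the equation under $P_j$, and $\mathcal T_j(g_j-g_i)$ belongs to

$$
\Phi_i=\big\{\tfrac{s\sigma}4(V_k-V_i)-\tfrac s2U_i:\ k\in[M]\big\}.
$$

The coefficients of the $U_i$ give (b).

Next we check the source condition. If $\tau=0$, then $\mathcal T_j^*\mathcal T_jX_j=(\sigma^2/16)X_j$, so $w_j=4^\beta X_j$ works. If $\tau=1$, put

$$
y_1=B_j+\sigma X_j=4\mathcal T_j^*V_j,\qquad y_2=X_0-B_j=4\mathcal T_j^*U_j .
$$

Then $g_j=y_1+y_2$. Every $g$ in the span of $y_1,y_2$ satisfies $4\mathcal T_jg=\langle g,y_1\rangle V_j+\langle g,y_2\rangle U_j$. Hence this span is invariant under $\mathcal T_j^*\mathcal T_j$, whose eigenvalues on it are those of

$$
\frac1{16}\begin{pmatrix}1+\sigma^2&-1\\-1&2\end{pmatrix}.
$$

The inner matrix has determinant at least one and trace at most four. Both eigenvalues are therefore at least $1/64$, and $\|w_j\|\le\sqrt2\cdot8^\beta$. This proves (a).

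Finally, the law of $(X,V)$ is the same under $P_j$ and $P_k$, while $\mathbb E_j[\epsilon V_j]=s\sigma/4$ and $\mathbb E_k[\epsilon V_j]=0$. Thus

$$
\langle\mathcal T_j(g_j-g),V_j\rangle-\langle\mathcal T_k(g_k-g),V_j\rangle=s\sigma/4,
$$

which gives (c). $\square$

### A.2 Encoding the Instruments

Fix a hard family, and set $N=54n^2$ and $\varrho=1/(3+2\cdot8^\beta)$. A *mask* is a map $\omega:[N]\to\{\pm1\}^M$, and its coordinates $\omega_i$ are the *keys*.

The instance $(j,\omega)$ draws $(X,Y,V,U)$ from $P_j$ and an independent uniform cell $A\in[N]$. With $\odot$ denoting the coordinatewise product, the observed regressor, outcome and instrument are

$$
X,\qquad\varrho(1+Y),\qquad Z=(V,A,U\odot\omega(A)).
$$

Each $\phi\in\Phi_i$ can be written as a function $\phi^\omega$ of $Z$ using only the key $\omega_i$. Set

$$
\mathcal H=\{h_i=\varrho(1+g_i):i\in[M]\},\qquad
\mathcal F_{j,\omega}=\{0\}\cup\{\varrho\phi^\omega:\phi\in\Phi_i,\ i\ne j\}.
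$$

Ties are broken by one fixed order on $\{0\}\cup\bigcup_i\Phi_i$. We allow $j=0$ as an auxiliary case, in which no critic is omitted. We may assume that an algorithm respects its limits $K$ and $S$ on every input.

For fixed $\omega$, the variable $Z$ is equivalent to $(V,U,A)$, so conditioning a function of $(X,Y)$ on $Z$ is the same as conditioning it on $(V,U)$. For $j\ge1$, property (a) shows that $h_j$ solves (1) and has source element $\varrho(1+w_j)$, of norm at most one. It is therefore orthogonal to $\ker\mathcal T$ and is the minimum-norm solution. Assumptions 2.1 and 2.2 and the boundedness in Assumption 2.3 follow. The class $\mathcal H$ and the marginal laws of $X$ and $Z$ do not depend on $(j,\omega)$.

**Lemma A.4 (Search for a missing key).** *Let $\mathcal O_1,\dots,\mathcal O_M$ be sets of outputs such that each output lies in at most $\nu$ of them. For any algorithm with $K$ critic queries, some instance $(j,\omega)$ with $j\ge1$ satisfies*

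$$
\Pr(\hat h\in\mathcal O_j)\le\frac1{12}+\Big\{(1+\chi)^{3n}\,\frac{K+\nu}M\Big\}^{1/2}.
$$

*Proof.* Draw $\omega$ uniformly. The $3n$ observed cells are distinct except with probability at most $9n^2/(2N)=1/12$. Condition on this event. Let $\mathbb P_j$ be the resulting law of the mask, the data generated from $P_j$, and the algorithm's random seed.

Let $E_j$ be the event that the algorithm outputs an element of $\mathcal O_j$ when its queries are answered from $\mathcal F_{j,\omega}$. This event is determined by

$$
\Xi_j=(\text{data},\ \text{seed},\ (\omega_i)_{i\ne j}).
$$

Because the cells are distinct, the masked signs $U_{tj}\omega_j(A_t)$, $t\le3n$, are independent, uniform, and independent of the rest of $\Xi_j$. So under both $\mathbb P_0$ and $\mathbb P_j$, the same randomization produces $\Xi_j$ from $(X_t,Y_t,V_t,U_{t,-j})_{t\le3n}$. Property (d) and the Cauchy–Schwarz inequality give

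$$
\mathbb P_j(E_j)^2\le(1+\chi)^{3n}\,\mathbb P_0(E_j).
$$

Now fix the mask, data and seed, and run the algorithm with the full class $\mathcal F_{0,\omega}$. Its answers come from at most $K$ of the sets $\Phi_i$. The first maximizer over a set is also the first maximizer over any subset that contains it. By induction on the queries, for every other index $j$ the run with $\mathcal F_{j,\omega}$ has the same answers and the same output. Hence at most $K+\nu$ of the events $E_j$ occur.

Some $j$ therefore has $\mathbb P_0(E_j)\le(K+\nu)/M$. Remove the conditioning, and fix a mask for which the probability is at most its average. $\square$

### A.3 The Lower Bounds

**Proof of Theorem 3.1.** We choose a family, check its critical radii, and apply Lemma A.4. Take $c_0\le1/64$.

If $K\le\delta_n^{-2/p}$, use Lemma A.2 with $M=64K$. Otherwise use Lemma A.3 with

$$
\lambda=c_0\delta_n^{2/p},\qquad M=\lceil64Ke^{c_0n\delta_n^2}\rceil,
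$$

for which $(1+\chi)^{3n}\le e^{c_0n\delta_n^2}$. In both cases,

$$
c_0\lambda_K\le\lambda\le1,\qquad\log M\le7c_0n\delta_n^2,\qquad(1+\chi)^{3n}\frac{2K+2}M\le\frac1{16}. \tag{5}
$$

Each class $\mathcal G$ in Assumption 2.3 is bounded by two and has at most $M^3$ elements. Consider $\mathcal V=\{\gamma g+\gamma'g':g,g'\in\mathcal G,\ |\gamma|,|\gamma'|\le1\}$. Rounding the coefficients to multiples of $1/n$ and applying Bernstein's maximal inequality gives

$$
\mathfrak R_n(\delta_n;\mathcal V)\le C\big(\delta_n\sqrt{x/n}+x/n\big),\qquad x=\log(enM^3)\le22c_0n\delta_n^2 .
$$

This is at most $\delta_n^2$ for a small absolute $c_0$. Thus Assumption 2.3 holds for these classes and for their star hulls.

Fix any permitted output $h$, and write $e_j=\|\mathcal T_j(h-h_j)\|$. Three facts limit the indices for which $h$ is accurate.

*First*, (b) and $\|\mathcal T_j\|\le1$ give $\|h_i-h_j\|^2\ge\varrho^2\lambda^b/32$ for $i\ne j$. So $\|h-h_j\|^2\ge\varrho^2\lambda^b/128$ for all but at most one $j$.

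*Second*, (c) with $g=h/\varrho-1$ gives $e_j^2\ge\varrho^2\lambda^p/64$ for all but at most one $j$.

*Third*, suppose that $S\le K$. Write $h=\sum_{i\in I}a_ih_i$ with $|I|\le S$, and let $a=\sum_{i\in I}a_i$. For $j\notin I$,

$$
h-h_j=(a-1)h_j+\varrho\sum_{i\in I}a_i(g_i-g_j).
$$

Taking means gives $\varrho|a-1|\le e_j$. Since $\|h_j\|\le3\varrho$, property (b) then gives $16e_j^2\ge\varrho^2\lambda^b\sum_ia_i^2/32$. Either $|a-1|\ge1/2$ or $\sum_ia_i^2\ge1/(4S)$. In both cases $e_j^2\ge c\varrho^2\lambda^b/S$.

If instead $S>K$, then $1/S<\lambda_K$, and the second fact already covers the term $1/S$. Hence, for a small $c_\beta$, both inequalities in (2) hold for all but at most $K+2$ indices $j$. Let $\mathcal O_j$ be the set of permitted outputs that violate (2) under $P_j$. Lemma A.4 with $\nu=K+2$, together with (5), gives an instance with $\Pr(\hat h\in\mathcal O_j)\le1/12+1/4=1/3$. $\square$

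**Proof of Corollary 3.2.** Returning the candidate with the smallest $L_n$ defines a $(K,1)$-algorithm with $K=\lfloor e^{c_0n\delta_n^2}\rfloor$. On the instance just constructed, its output differs from $h_0$ with probability at least $2/3$. By (b) and (5), every $h\in\mathcal H\setminus\{h_0\}$ has $\|f_h\|^2\ge c\varrho^2\delta_n^{2\alpha}$.

The variable $\psi_{h,f}=2(Y-h)f-f^2$, formed with the observed outcome, has mean $2\langle f_h,f\rangle-\|f\|^2$ and satisfies $|\psi_{h,f}|\le5|f|$. Bernstein's inequality and a union bound over at most $M^3$ pairs give, with probability at least $5/6$,

$$
|(\mathbb E_n-\mathbb E)\psi_{h,f}|\le\tfrac12\|f\|^2+C\delta_n^2\qquad\text{for all }h,f.
$$

On this event $L_n(h_0)\le C\delta_n^2$, while taking $f=f_h$ gives $L_n(h)\ge\|f_h\|^2/2-C\delta_n^2$. Since $\delta_n^2=o(\delta_n^{2\alpha})$, both claims hold on the intersection of the two events. $\square$

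## Appendix B. Proofs of Section 3.3

Throughout this appendix, the assumptions of Proposition 3.3 hold. They imply $J\le n/\ell_n^4$ and $d\le\min\{2\ell_n,\ell_n^4\}$. Hence $m\ge1$ and $m\ge n/(2dJ)$.

### B.1 Concentration

Besides symmetrization and contraction, we use three standard inequalities.

- **Concentration of suprema** (Bousquet, 2002). For a class bounded by an absolute constant, with $L_2$ norms at most $t$, the variable $\Lambda=\sup_g|(\mathbb E_n-\mathbb E)g|$ is at most $2\mathbb E\Lambda+C(t\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$.
- **Bernoulli minoration** (Talagrand, 2014, Section 5.3). If $N$ vectors $y$ are $a$-separated in $\ell_2$ and bounded by $B$ in $\ell_\infty$, then $\mathbb E\max_y\sum_i\epsilon_iy_i\ge c\min\{a\sqrt{\log N},a^2/B\}$.
- **Martingale Bernstein bound.** If $\zeta_i$ are martingale differences and $\theta>0$ is fixed with $\theta\zeta_i\le1$, then $\sum_i\zeta_i\le\theta\sum_i\mathbb E_{i-1}\zeta_i^2+x/\theta$ with probability at least $1-e^{-x}$. This follows from Markov's inequality and $e^y\le1+y+y^2$ for $y\le1$.

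**Lemma B.1 (Nets and localization).** *Let $\mathcal G$ be $\mathcal H$ or $\mathcal F$.*

*(i) There is a $C\delta_n$-net $\mathcal G^\circ\subseteq\mathcal G$ in $L_2$ with $\log|\mathcal G^\circ|\le Cn\delta_n^2\ell_n$.*

*(ii) Let $\varphi(w,\cdot)$ be $8$-Lipschitz on $[-2,2]$ with $\varphi(w,0)=0$, and let $r\ge\delta_n$. With probability at least $1-C\ell_ne^{-nr^2}$,*

$$
|(\mathbb E_n-\mathbb E)\varphi(W,v(W))|\le Cr(\|v\|+r)\qquad\text{for all }v\in\mathcal G-\mathcal G .
$$

*Proof.* Put $\mathcal V=\operatorname{star}(\mathcal G-\mathcal G)$. Rescaling gives $\mathfrak R_n(t;\mathcal V)\le t\delta_n$ for $t\ge\delta_n$. By symmetrization and contraction, the expected supremum of the left side in (ii) over $\{v\in\mathcal V:\|v\|\le t\}$ is at most $Ct\delta_n$. Apply concentration with $x=nr^2$ at the $O(\ell_n)$ radii $t=2^jr$ needed to cover $[0,2]$. This proves (ii).

For (i), let $t\ge C_0\delta_n$ with $C_0$ large. Use the same expectation bound with $\varphi=v^2$, then Markov's inequality and rescaling. With probability at least $1/2$, every $v\in\mathcal V$ with $\|v\|\ge t$ has $\|v\|_n\ge t/2$.

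Suppose that $N$ members of $\mathcal G$ are $t$-separated and lie within $2t$ of some $g\in\mathcal G$. Minoration, applied on this event to their differences from $g$, gives

$$
2t\delta_n\ge\mathfrak R_n(2t;\mathcal V)\ge c\min\{t\sqrt{\log N/n},\ t^2\}.
$$

For large $C_0$ this forces $\log N\le Cn\delta_n^2$. So each ball of radius $2t$ is covered by $e^{Cn\delta_n^2}$ balls of radius $t$. Halving the radius $O(\ell_n)$ times, starting from two, proves (i). $\square$

For a dyadic interval $I=[a,a')$, put $\Delta_I=q_{a'}-q_a$. Also define

$$
\Omega_k=\sum_{I\in\mathcal D(k)}\frac{\|\Delta_I\|^2}{m|I|},\qquad
\operatorname{pen}(h)=\tfrac12\big(\|h\|_n^2-\|h_0\|_n^2\big).
$$

**Lemma B.2 (Uniform comparisons).** *Let $r^2=C_1\delta_n^2\ell_n$ for a large absolute $C_1$. Fix $\gamma\in(0,1/4]$ and put $\theta=\gamma m/d$. With probability at least $1-\xi$, for all $J$, all $k<J$ and all $h\in\mathcal H$,*

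$$
\|\hat f^{(k)}-f_{\hat h^{(k)}}\|\le Cr, \tag{6}
$$

$$
\operatorname{pen}(h)\ge\langle h_0,h-h_0\rangle+\tfrac14\|h-h_0\|^2-Cr^2, \tag{7}
$$

$$
\Big|\sum_ic_{ki}(h-h_0)(X_i)+\langle q_k,f_h\rangle\Big|\le7\theta\Omega_k+\frac{Cnr^2}\theta, \tag{8}
$$

$$
\big|D_J-\|\bar f_J\|^2\big|\le\tfrac12\|\bar f_J\|^2+Cr^2. \tag{9}
$$

*The constants do not depend on $\gamma$.*

*Proof.* The failure probabilities below sum to at most $Cn|\mathcal H^\circ|e^{-nr^2}$, which is at most $\xi$ for large $C_1$.

Lemma B.1(ii) with $\varphi=v^2$ gives

$$
\tfrac12\|v\|^2-Cr^2\le\|v\|_n^2\le2\|v\|^2+Cr^2 \tag{10}
$$

on $\mathcal H-\mathcal H$ and $\mathcal F-\mathcal F$. The same holds on the fitting sample. The choice $\varphi=2h_0v+v^2$ gives (7).

For (6), take any $h\in\mathcal H$ and its least-squares critic $\hat f$, and put $v=\hat f-f_h$. Optimality gives $\|v\|_n^2\le2\mathbb E_n[(Y-h-f_h)v]$. Let $h'\in\mathcal H^\circ$ lie within $C\delta_n$ of $h$. Since $\mathcal T$ is a contraction, (10) shows that both $h-h'$ and $f_h-f_{h'}$ have empirical norm at most $Cr$. Moreover, $\mathbb E[Y-h'-f_{h'}\mid Z]=0$. Applying Lemma B.1(ii) with $\varphi=(Y-h'-f_{h'})v$ at every net point yields

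$$
\|v\|_n^2\le Cr(\|v\|_n+\|v\|+r).
$$

Together with (10), this proves (6) uniformly in $h$.

For (8), condition on the preliminary sample and reveal the batches in increasing order of the right endpoints of their intervals. For $I=[a,a')$, the function $\Delta_I$ uses only steps $k<a'$. Those steps read only batches with right endpoint at most $a'-1$. Thus $\Delta_I$ is determined before $\mathcal B_I$ is revealed. For fixed $k$ and $h'$, it follows that

$$
|c_{ki}|\le\frac1m,\qquad\sum_i\mathbb E_{i-1}c_{ki}^2=\Omega_k,\qquad
\sum_i\mathbb E_{i-1}[c_{ki}(h'-h_0)(X_i)]=-\langle q_k,f_{h'}\rangle .
$$

The martingale bound, with $\theta\le m/4$ and $x=nr^2$, shows that the left side of (8) is at most $4\theta\Omega_k+nr^2/\theta$ at every net point. Applied to the centered squares $c_{ki}^2$ with parameter $m^2$, it also gives $\sum_ic_{ki}^2\le2\Omega_k+nr^2/m^2$.

For the remainder $v=h-h'$, (10) and the Cauchy–Schwarz inequality give

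$$
\Big|\sum_ic_{ki}v(X_i)\Big|\le\theta\sum_ic_{ki}^2+\frac{Cnr^2}\theta\le2\theta\Omega_k+\frac{Cnr^2}\theta
$$

and

$$
|\langle q_k,\mathcal Tv\rangle|\le Cr\sum_{I\in\mathcal D(k)}\|\Delta_I\|\le Cr\sqrt{n\Omega_k}\le\theta\Omega_k+\frac{Cnr^2}\theta .
$$

Adding the three contributions proves (8). Finally, (9) is Bernstein's inequality on the calibration sample, conditionally on the other two samples. $\square$

### B.2 Error Bounds

**Proof of Proposition 3.3.** Work on the event of Lemma B.2, with an absolute $\gamma$ chosen below, and fix $J$. Write $u_k=\hat h^{(k)}-h_0$, $f_k=-\mathcal Tu_k$ and $\bar u=\bar h_J-h_0$. Define

$$
G_k=\sup_{h\in\mathcal H}\{-\langle q_k,f_h\rangle-\operatorname{pen}(h)\},
$$

which is nonnegative because $h_0\in\mathcal H$. We will bound together the three quantities

$$
\Sigma=\sum_{k<J}(G_k+\|u_k\|^2),\qquad R=\max_{k\le J}\|q_k\|,\qquad Q=\max_{0\le l<d}\sum_{|I|=2^l}\|\Delta_I\|^2 .
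$$

*Step 1: accuracy of the hypothesis fits.* Expanding the square in Algorithm 1 shows that $\hat h^{(k)}$ maximizes $\sum_ic_{ki}h(X_i)-\operatorname{pen}(h)$ to within $1/n$. By (8),

$$
\langle q_k,f_k\rangle\le-\operatorname{pen}(\hat h^{(k)})-G_k+\varepsilon_k,\qquad\varepsilon_k=14\theta\Omega_k+Cnr^2/\theta. \tag{11}
$$

An interval $I$ belongs to $\mathcal D(k)$ for at most $|I|$ values of $k$, so $\sum_k\Omega_k\le dQ/m$. Also $Jnr^2/\theta\le2J^2d^2r^2/\gamma$. Therefore

$$
F:=\sum_{k<J}\varepsilon_k+Jr(R+r)\le14\gamma(Q+R^2)+CJ^2\bar\delta_n^2/\gamma . \tag{12}
$$

*Step 2: telescoping.* By (6) and $\|f_k\|\le\|u_k\|$, every $q$ satisfies

$$
\|q_{k+1}-q\|^2-\|q_k-q\|^2\le\tfrac14\langle f_k,q_k-q\rangle+\tfrac1{32}\|u_k\|^2+Cr(\|q_k-q\|+r). \tag{13}
$$

Take $q=0$, insert (11) and (7), and sum over $k$. The net coefficient of $\|u_k\|^2$ is $-1/16+1/32<0$, so

$$
\|q_J\|^2+\Sigma\le C(J|\langle h_0,\bar u\rangle|+F). \tag{14}
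$$

*Step 3: increments of the path.* For any $j<J$, the definition of $G_j$ gives $-\langle q_j,f_k\rangle\le G_j+\operatorname{pen}(\hat h^{(k)})$. Combining this with (11) and (13),

$$
\|q_{k+1}-q_j\|^2-\|q_k-q_j\|^2\le G_j+t_k,\qquad t_k:=\|u_k\|^2+\varepsilon_k+Cr(R+r). \tag{15}
$$

Note that $\sum_kt_k\le\Sigma+CF$.

First let $j$ minimize $G_j$ over $[0,J)$, so that $JG_j\le\Sigma$. Summing (15) from $j$ onward, and separately from zero, gives

$$
\|q_J-q_j\|^2\le2\Sigma+CF,\qquad\max_{k\le J}\|q_k-q_j\|^2\le\|q_j\|^2+2\Sigma+CF .
$$

Hence $R^2\le C(\|q_J\|^2+\Sigma+F)$.

Next take a dyadic $I=[a,a')$ with $a>0$. Let $I^-$ be the preceding interval of the same length, and let $j$ minimize $G_j$ over $I^-$. Summing (15) from $j$ bounds both $\|q_a-q_j\|^2$ and $\|q_{a'}-q_j\|^2$ by $\sum_{k\in I^-\cup I}(2G_k+t_k)$. So $\|\Delta_I\|^2$ is at most four times this sum. The first interval of each length contributes at most $R^2$. Thus $Q\le R^2+C(\Sigma+F)$.

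*Step 4: absorption.* The last two bounds and (14) give

$$
R^2+Q+\Sigma\le C_2(J|\langle h_0,\bar u\rangle|+F),
$$

where $C_2\ge1$ is absolute and does not depend on $\gamma$. Choose $\gamma=1/(28C_2)$ and use (12) to obtain

$$
R^2+\Sigma\le C(J|\langle h_0,\bar u\rangle|+J^2\bar\delta_n^2).
$$

We have $Jv_J\le\Sigma$, $\bar f_J=8q_J/J$, and $\|\bar f_J+\mathcal T\bar u\|\le Cr$ by (6). Dividing by $J^2$ proves (3). The same bound on $\bar f_J+\mathcal T\bar u$, together with (9), proves (4). $\square$

**Proof of Theorem 3.4.** Under Assumption 2.1, every $u\in L_2(X)$ satisfies

$$
|\langle h_0,u\rangle|\le\|\mathcal Tu\|^b\|u\|^{1-b}
$$

(Tan and Syrgkanis, 2026, Lemma A.1). Put $e_J=\|\mathcal T(\bar h_J-h_0)\|$. Since $\|\bar h_J-h_0\|^2\le v_J$,

$$
J^{-1}|\langle h_0,\bar h_J-h_0\rangle|\le J^{-1}e_J^bv_J^{(1-b)/2}\le J^{-p/2}(e_J^2+v_J/J)^{1/2}.
$$

Inserting these two bounds in (3) gives

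$$
e_J^2+v_J/J\le C(J^{-p}+\bar\delta_n^2),\qquad v_J\le C(e_J^{2\alpha}+J\bar\delta_n^2). \tag{16}
$$

By (4) and (16), $D_J\le C_3(J^{-p}+\bar\delta_n^2)$ for an absolute $C_3$. Take $\kappa=2C_3$. Every $J$ that fails the test then has $J^{-p}>\bar\delta_n^2$. So the final horizon satisfies $\hat J\le2\bar\delta_n^{-2/p}$, and the number of fits of each kind is

$$
2\hat J-1\le\min\{K,4\bar\delta_n^{-2/p}\}.
$$

If $\hat J$ passes the test, (4) gives $e_{\hat J}^2\le C\bar\delta_n^2$. The second bound in (16) then gives $v_{\hat J}\le C\bar\delta_n^{2\alpha}$, because $2-2/p=2\alpha$.

Otherwise $\hat J=J_{\max}$ fails the test, and the first bound gives $e_{\hat J}^2\le C\hat J^{-p}$ and $v_{\hat J}\le C\hat J^{-b}$. Here $1/\hat J\le4\max\{K^{-1},\bar\delta_n^2\}\le4\bar\lambda_K$.

In both cases $e_{\hat J}^2\le C\bar\lambda_K^p$ and $v_{\hat J}\le C\bar\lambda_K^b$, which proves the claims for $\bar h$. Finally, convexity and the variance formula for an average of independent draws give

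$$
\mathbb E\|\bar h^S-h_0\|^2\le v_{\hat J},\qquad
\mathbb E\|\mathcal T(\bar h^S-h_0)\|^2\le e_{\hat J}^2+v_{\hat J}/S .\qquad\square
$$
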